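# How much feed-forward does it take to certify a fermionic Gaussian state?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pure fermionic Gaussian state on $d$ modes can be certified to infidelity $\epsilon$ from $O(d^2\epsilon^{-1})$ copies if the measurement basis of one qubit is chosen after the others have been read out. We ask how many bits this choice must carry, and find that the answer depends on time-reversal symmetry. Let $\beta=1$ for states with real amplitudes and $\beta=2$ for general states. With single-qubit projective measurements and $\log_2M$ bits of feed-forward per copy, the optimal number of copies for a typical Gaussian state is $\epsilon^{-1}(1+\epsilon^{-\beta/2}/M)$, up to factors polynomial in $d$ and down to exponentially small $\epsilon$. The upper bound holds for every Gaussian state. In particular, every real Gaussian state can be certified non-adaptively from $O(d^3\epsilon^{-3/2})$ copies, improving on $O(d^3\epsilon^{-2})$. The exponent $3/2$ is optimal, and for complex states the exponent $2$ cannot be lowered. A test with perfect completeness and an inverse-polynomial gap needs $\Omega(d)$ bits. The lower bounds follow from an estimate on small amplitudes of a random Gaussian state that holds in all product bases at once.

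## I. Introduction

Certifying a quantum state to high precision is cheapest when the target never produces the outcome that signals an error. Errors can then be counted against no background, and the number of copies grows as $\epsilon^{-1}$ in the infidelity [3]. Estimating an expectation value generally costs $\epsilon^{-2}$.

Both approaches are available for pure fermionic Gaussian states encoded in qubits. The fidelity witness of Gluza *et al.* [2] uses non-adaptive Pauli measurements and scales as $\epsilon^{-2}$. Dangniam, Premcharoen, Sripech and Chotibut [1] recently reached $\epsilon^{-1}$ by measuring a single qubit adaptively, in a basis containing its conditional state given the other outcomes.

One adaptive qubit can still require a great deal of classical control. Its basis depends on $d-1$ outcomes and may take exponentially many values. Suppose instead that the apparatus can switch among only $M$ preloaded settings while a copy is being measured. How many copies are then needed? The case $M=1$ bears on an open question of Ref. [1], namely the cost of removing the adaptive qubit.

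The spectral gap that controls the protocol of Ref. [1] does not depend on the phases of the target. We show that the phases do control the need for feed-forward.

*Results.* Let $\beta=1$ for Gaussian states with real computational-basis amplitudes and $\beta=2$ for general ones, following Dyson's notation [10]. For a typical state of either class, the optimal number of copies at confidence $1-\delta$ is

$$
N\approx\frac1\epsilon\left(1+\frac{\epsilon^{-\beta/2}}{M}\right)\ln\frac1\delta .
\tag{1}
$$

This holds up to factors polynomial in $d$ whenever $\epsilon\ge e^{-\alpha d}$, where $\alpha>0$ is a constant. The upper bound (Theorem 1) applies to every state of the class. The lower bound (Theorem 2) applies to every protocol with $M$ settings, however many qubits it measures adaptively.

Thus each bit of feed-forward saves about a factor of two, until $\frac\beta2\log_2(1/\epsilon)$ bits have been used. With no feed-forward, the precision exponent is $3/2$ for real states and $2$ for complex states. The real class contains every nondegenerate ground state of a quadratic Hamiltonian with real hopping and pairing terms. Examples are the Ising, XY and Su–Schrieffer–Heeger chains, and Hartree–Fock states with real orbitals.

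| Approach | Targets | Feed-forward bits | Copies |
|---|---|---|---|
| Fidelity witness [2], as analyzed in [1] | Gaussian | $0$ | $O(d^3\epsilon^{-2})$ |
| Parity and correlation tests [1] | Gaussian | up to $d-1$ | $O(d^2\epsilon^{-1})$ |
| Decision-tree basis [5] | All pure states | up to $d-1$ | $O(d\,\epsilon^{-1})$ |
| **Theorem 1** | Real Gaussian | $0$ | $O(d^3\epsilon^{-3/2})$ |
| **Theorems 1 and 2** | Typical Gaussian of class $\beta$ | $\log_2M$ | Eq. (1), necessary and sufficient |

*Table I. Certification with single-qubit measurements at constant confidence.*

Section II discusses earlier work, and Sec. III defines the model. Section IV gives the protocol and both bounds, and Sec. V lists open problems. The appendices prove the estimate behind the lower bound.

## II. Related works

*Non-adaptive protocols.* The witness of Ref. [2] needs $O(d^3\epsilon^{-2})$ copies by the analysis in Ref. [1], and $O(d^2\log^2(d)\,\epsilon^{-2})$ for ground states of gapped local Hamiltonians. For real states, Theorem 1 improves the first bound by a factor of order $\epsilon^{-1/2}$, and improves the second when $\epsilon\lesssim d^{-2}$. Huang, Preskill and Soleimanifar [4] introduced tests on the conditional state of one qubit for general targets. They remove adaptivity by measuring that qubit in a random Pauli basis, which gives $\epsilon^{-2}$ scaling. Coladangelo, Li and Slote [6] use the same conversion for Haar-typical states, with no dependence on the number of qubits. Our upper bound replaces this conversion and takes its spectral gap from Ref. [1].

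*Lower bounds.* Gupta, He and O'Donnell [5] construct states that need exponentially many copies without adaptivity. Gaussian states cannot behave in this way, because of the witness. Cao and Bai [7] determine how the cost of tolerant certification by product measurements grows with system size for Haar-typical states, at or near fixed fidelity thresholds. Neither result gives the dependence on a vanishing $\epsilon$. Adaptive and non-adaptive verification have also been compared for bipartite states [8], where both scale as $\epsilon^{-1}$ at fixed dimension. We know of no earlier lower bound for Gaussian targets beyond $\Omega(\epsilon^{-1})$.

*Borrowed ideas.* A basis misaligned by an angle of order $\sqrt\epsilon$ is almost as useful as an aligned one. This observation is familiar from adaptive qubit tomography [9]. Our lower bound is in the spirit of transversality estimates for exceptional parameters [11]. Lemma 2 is a Gaussian analogue of the cleaning lemma of Bravyi and Terhal [12].

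## III. Notation and background

### A. Certification with limited feed-forward

The verifier measures each qubit of a copy once, in an orthonormal basis. The order and the bases may depend on earlier outcomes. Every run therefore uses some product basis of $(\mathbb C^2)^{\otimes d}$.

**Definition 1.** Such a measurement has *$M$ settings* if at most $M$ product bases occur over all its runs. An *$M$-setting protocol* applies an $M$-setting measurement to each copy. It may choose that measurement afresh for each copy, using the target, randomness and all earlier records.

Non-adaptive measurements have $M=1$. Sending $\log_2M$ bits to select the basis of the last qubit gives an $M$-setting measurement. In general, the outcomes of an $M$-setting measurement are mutually orthogonal product vectors, each belonging to one of the $M$ bases.

Let $N_M(\psi,\epsilon,\delta)$ be the least $N$ for which some $M$-setting protocol does both of the following with probability at least $1-\delta$:

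- it accepts $N$ copies of the target $|\psi\rangle$;
- it rejects any $\rho_1\otimes\cdots\otimes\rho_N$ whose average infidelity with $|\psi\rangle$ is at least $\epsilon$.

A one-copy test with acceptance operator $\Omega$ has *perfect completeness* if $\Omega|\psi\rangle=|\psi\rangle$. Its *gap* $\gamma(\Omega)$ is then the largest $\gamma$ with $\mathbb 1-\Omega\ge\gamma(\mathbb 1-|\psi\rangle\langle\psi|)$.

### B. Real and complex Gaussian states

Mode $j$ carries the Majorana operators $c_j=Z_1\cdots Z_{j-1}X_j$ and $c_{d+j}=Z_1\cdots Z_{j-1}Y_j$. For $\xi\in\mathbb C^{2d}$ put $c(\xi)=\sum_a\xi_ac_a$. Then

$$
\{c(\xi),c(\xi')\}=2\xi^{\mathsf T}\xi',\qquad \|c(\xi)\|\le\sqrt2\,\|\xi\|.
$$

The covariance matrix of a state $|\phi\rangle$ is the real antisymmetric matrix $\Gamma_{ab}=-\frac i2\langle[c_a,c_b]\rangle$. It satisfies

$$
\|c(\xi)|\phi\rangle\|^2=\xi^\dagger(\mathbb 1+i\Gamma)\xi,\qquad
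\|\langle\phi|c(\xi)\|^2=\xi^\dagger(\mathbb 1-i\Gamma)\xi .
\tag{2}
$$

Pure Gaussian states have definite parity, satisfy $\Gamma^2=-\mathbb 1$, and are determined by $\Gamma$ through Wick's theorem [13]. The even ones are the states $\Phi(R)|0\rangle$, where $\Phi(R)$ is the Gaussian unitary of a rotation $R\in G_2:=\mathrm{SO}(2d)$.

If the amplitudes are real, then

$$
\Gamma=\begin{pmatrix}0&O\\-O^{\mathsf T}&0\end{pmatrix},
\tag{3}
$$

where $O$ is orthogonal and $\det O$ is the parity. The even real Gaussian states form the orbit of the vacuum under $G_1:=\mathrm{SO}(d)\times\mathrm{SO}(d)$.

Write $\mathbb F_1=\mathbb R$ and $\mathbb F_2=\mathbb C$. A Gaussian state has *class $\beta$* if its amplitudes lie in $\mathbb F_\beta$. A *random state of class $\beta$* is $\Phi(R)|0\rangle$ with $R$ Haar distributed in $G_\beta$. Applying $X_1$ transfers all our statements to odd parity.

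We use one result on certification. The test of Ref. [1] chooses between two procedures with equal probability.

- The *parity test* measures every qubit in the $Z$ basis and checks the parity.
- The *correlation test* picks $k_1<k_2$ uniformly. It measures qubit $k_1$ in the $X$ basis and all others except $k_2$ in the $Z$ basis. It rejects if this outcome string is impossible for $|\psi\rangle$. Otherwise it computes the conditional target state $|\psi'\rangle$ of qubit $k_2$, measures that qubit in a basis containing $|\psi'\rangle$, and accepts on the outcome $|\psi'\rangle$.

**Fact** (Ref. [1], Lemma 1 and Theorem 1). *For every pure Gaussian state on $d\ge2$ modes, this test has perfect completeness and $\gamma(\Omega)\ge1/[d(d-1)]$. The state $|\psi'\rangle$ can be computed in time $O(d^3)$.*

## IV. Results

### A. Protocol

We guess the conditional state $M$ times in advance, and use a copy only if one guess is close. For a real target, $|\psi'\rangle$ is real, so the guesses need only cover a circle of the Bloch sphere.

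Put $q=\epsilon/[d(d-1)]$. Say that a unit vector $u\in\mathbb F_\beta^2$ *hits* a unit vector $v\in\mathbb F_\beta^2$ if $|\langle u|v\rangle|^2\ge1-q/4$. A uniformly random $u$ hits $v$ with a probability $p$ that does not depend on $v$. It equals $\frac2\pi\arcsin(\sqrt q/2)$ for $\beta=1$ and $q/4$ for $\beta=2$. In both cases $p\ge q^{\beta/2}/4$. Let

$$
h=1-(1-p)^M\ge\frac{Mp}{1+Mp}.
\tag{4}
$$

**Algorithm 1.** For each of $N$ copies:

1. Draw $u_1,\dots,u_M$ independently and uniformly from the unit sphere of $\mathbb F_\beta^2$.
2. Run the test of Ref. [1], stopping before its adaptive measurement.
3. If its verdict is already determined, flag the copy with probability $h$ when that verdict is rejection, and go to the next copy.
4. If no $u_i$ hits $\psi'$, go to the next copy.
5. Otherwise measure qubit $k_2$ in the basis containing the first $u_i$ that hits $\psi'$. Flag the copy if the outcome is orthogonal to $u_i$.

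Reject if and only if at least $Nhq/2$ copies are flagged.

When the outcome of qubit $k_2$ is not needed, we may measure it in the basis of $u_1$. The protocol therefore has $M$ settings. Its classical cost is $O(d^3+M)$ per copy.

### B. Efficiency bound

**Theorem 1.** *For every Gaussian state of class $\beta$ on $d\ge2$ modes, every $M\ge1$ and all $\epsilon,\delta\in(0,1)$,*

$$
N_M(\psi,\epsilon,\delta)\le\left\lceil\frac{24}{q}\left(1+\frac{4\min\{q^{-\beta/2},\,2^d\}}{M}\right)\ln\frac1\delta\right\rceil,
\qquad q=\frac{\epsilon}{d(d-1)} .
$$

*In particular, $N_1=O(d^3\epsilon^{-3/2}\ln\delta^{-1})$ for every real Gaussian state.*

*Proof.* Fix a branch with conditional state $\psi'$, and let $P=|\psi'\rangle\langle\psi'|$. Some guess hits with probability $h$. Given this, the law of the selected guess $u$ is invariant under the reflection $2P-\mathbb 1$. Hence

$$
\mathbb E\big[\mathbb 1-|u\rangle\langle u|\big]=\eta P+(1-\eta)(\mathbb 1-P)
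\quad\text{for some }0\le\eta\le q/4 .
$$

On this branch the original test rejects with the operator $\mathbb 1-P$. On the branches handled in step 3, its rejection operator is simply multiplied by $h$. Summing over branches, the operator $\Lambda$ that gives the flag probability satisfies

$$
h(1-q/4)(\mathbb 1-\Omega)\le\Lambda\le h\big[(\mathbb 1-\Omega)+(q/4)\mathbb 1\big].
$$

By the Fact, the expected number of flags is at most $Nhq/4$ on the target. It is at least $3Nhq/4$ when the average infidelity is at least $\epsilon$. The flags are independent, so multiplicative Chernoff bounds make both error probabilities at most $e^{-Nhq/24}$. Equation (4) now gives the bound with $q^{-\beta/2}$.

For the bound with $2^d$, choose the guesses differently. After choosing $k_1,k_2$, draw $M$ uniform outcome strings of length $d-1$ and preload their conditional states, using any state for an impossible string. Declare a hit when the observed string is one of those drawn. The same proof applies with $p=2^{1-d}$ and $\eta=0$. ∎

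Gaussianity entered only through the Fact. The theorem therefore also covers the phase-dressed states of Ref. [1], with $\beta=1$ when their amplitudes are real. Applied to the test of Ref. [4], the same proof certifies any real state of relaxation time $\tau$ non-adaptively from $O((\tau/\epsilon)^{3/2})$ copies, in place of $O((\tau/\epsilon)^2)$.

### C. Matching lower bound

Algorithm 1 discards most copies and guesses blindly. A better protocol might tune all $d$ bases to the target so that many outcomes become nearly forbidden. Our main result shows that this gains at most a polynomial factor.

**Theorem 2.** *There is a constant $\alpha>0$ with the following property. Let $\psi$ be a random state of class $\beta\in\{1,2\}$. With probability tending to one as $d\to\infty$, simultaneously for all $M\ge1$ and all $\epsilon,\delta\in(0,1/4]$,*

$$
N_M(\psi,\epsilon,\delta)\ge\frac1{96\,\epsilon}\left(1+\frac{\min\{\epsilon^{-\beta/2},\,e^{\alpha d}\}}{d^{30}M}\right)\ln\frac1\delta .
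$$

We compare $\psi$ with a slightly contaminated version of it. For a density operator $\sigma$ and a unit vector $y$, write $\pi(y)=|\langle y|\psi\rangle|^2$ and $\mu(y)=\langle y|\sigma|y\rangle$. For a product basis $U$, define

$$
W_s(U)=\sum_{y\in U}\frac{s\,\mu(y)^2}{\pi(y)+s\,\mu(y)},
$$

with $0/0=0$. Roughly, $W_s$ is the probability that $\sigma$ produces an outcome on which a contamination of weight $s$ stands out against the target.

**Proposition 1.** *There is a constant $\alpha>0$ such that, with probability tending to one, a random state $\psi$ of class $\beta$ admits a density operator $\sigma$ with $\langle\psi|\sigma|\psi\rangle\le1/2$ and*

$$
W_s(U)\le d^{30}\max\{s^{\beta/2},\,e^{-\alpha d}\}
$$

*for every product basis $U$ and every $s\in(0,1]$.*

The power $s^{\beta/2}$ is what one expects in a fixed basis, since making an amplitude vanish imposes at least $\beta$ real conditions. The difficulty is that the verifier chooses the basis after seeing $\psi$. A sufficiently fine net of product bases has $e^{\Theta(d^2)}$ elements, so a union bound must exploit a constant fraction of the $\Theta(d^2)$ parameters of the state. We do this by showing that the gradients of the small amplitudes robustly span $\Omega(d^2)$ dimensions. Appendices A–D give the proof.

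*Proof of Theorem 2.* Take $s=2\epsilon\le1/2$ and $\rho=(1-s)|\psi\rangle\langle\psi|+s\sigma$. The infidelity of $\rho$ is at least $\epsilon$.

For an $M$-setting measurement, the outcome distributions on $\psi$ and $\rho$ are $\pi$ and $\pi'=(1-s)\pi+s\mu\ge(\pi+s\mu)/2$. Bounding the relative entropy by the $\chi^2$ divergence gives

$$
D(\pi\|\pi')\le s^2\sum_y\frac{(\pi(y)-\mu(y))^2}{\pi'(y)}
\le2s^2\sum_y\frac{\pi(y)^2+\mu(y)^2}{\pi(y)+s\mu(y)}
\le2s^2+2sM\sup_UW_s(U).
$$

The last step uses that the outcomes are distinct members of $M$ product bases and that all terms are nonnegative. By Proposition 1,

$$
D(\pi\|\pi')\le16\,\epsilon\,Md^{30}\max\{\epsilon^{\beta/2},e^{-\alpha d}\}.
$$

Since $\pi'\ge(1-s)\pi$, we also have $D(\pi\|\pi')\le-\ln(1-s)\le4\epsilon$.

Both bounds hold conditionally on any earlier records and randomness. By the chain rule, the relative entropy of the full transcripts is at most $N$ times the smaller bound. By data processing it is at least $(1-2\delta)\ln\frac{1-\delta}{\delta}\ge\frac13\ln\frac1\delta$. Averaging the two resulting lower bounds on $N$ proves the theorem. ∎

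### D. Consequences

Theorems 1 and 2 give Eq. (1). For worst-case targets, the loss in the lower bound is only polylogarithmic in $1/\epsilon$.

**Corollary 1.** *There is a constant $C$ such that, for all $\epsilon\le1/4$ and $d\ge C\ln(1/\epsilon)$, some $d$-mode Gaussian state of class $\beta$ satisfies*

$$
N_M(\psi,\epsilon,1/4)=\Omega\!\left(\frac{\epsilon^{-1-\beta/2}}{M\ln^{30}(1/\epsilon)}\right)\quad\text{for all }M.
$$

*Hence no non-adaptive protocol certifies all states of class $\beta$ from $\mathrm{poly}(d)\,\epsilon^{-a}$ copies with $a<1+\beta/2$.*

*Proof.* Apply Theorem 2 on $\lceil C\ln(1/\epsilon)\rceil$ modes and put the remaining modes in the vacuum. Measurements on those modes can be simulated using randomness drawn in advance, without increasing the number of settings. ∎

Algorithm 1 occasionally flags the target itself. Avoiding this requires almost as much feed-forward as Ref. [1] uses.

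**Corollary 2.** *With probability tending to one, a random state of either class has the following property. Every mixture of $M$-setting tests with perfect completeness satisfies*

$$
\gamma(\Omega)\le2Md^{30}e^{-\alpha d}.
$$

*An inverse-polynomial gap therefore requires a number of feed-forward bits linear in $d$.*

*Proof.* Such a test can reject only on outcomes with $\pi(y)=0$. In any product basis $U$, their total $\mu$-weight is at most $W_s(U)$ for every $s$. Taking $s$ small gives $\mathrm{Tr}[\sigma(\mathbb 1-\Omega)]\le Md^{30}e^{-\alpha d}$. The left side is at least $\gamma(\Omega)/2$. ∎

## V. Summary and Discussion

The adaptive qubit of Ref. [1] is necessary for $\epsilon^{-1}$ scaling with a polynomial prefactor. Up to factors polynomial in $d$, it saves a factor $\epsilon^{-1}$ for typical complex Gaussian states and $\epsilon^{-1/2}$ for typical real ones. Logarithmically many bits of feed-forward recover this saving, whereas perfect completeness needs linearly many. Several questions remain open.

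*Dependence on the number of modes.* Our bounds determine the exponents of $\epsilon$ and $M$, but not that of $d$. We have not optimized the factor $d^{30}$, and the constant $\alpha$ given by the proof is very small. Theorem 2 is an asymptotic statement, while Theorem 1 is explicit at every size.

*Generalized measurements.* As in Ref. [1], each qubit is measured projectively. Lemma 4 uses the symmetry between the two outcomes, and we have not extended it to single-qubit POVMs.

*Slater determinants.* Theorem 1 applies to number-conserving states. The lower bound varies the pairing terms of the target, so it does not show that Slater determinants alone have the same exponents.

## References

[1] N. Dangniam, L. Premcharoen, M. Sripech and T. Chotibut, *Certifying fermionic Gaussian states (and a little more) with optimal precision dependence*, arXiv:2609.28233.

[2] M. Gluza, M. Kliesch, J. Eisert and L. Aolita, *Fidelity witnesses for fermionic quantum simulations*, Phys. Rev. Lett. **120**, 190501 (2018).

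[3] S. Pallister, N. Linden and A. Montanaro, *Optimal verification of entangled states with local measurements*, Phys. Rev. Lett. **120**, 170502 (2018).

[4] H.-Y. Huang, J. Preskill and M. Soleimanifar, *Certifying almost all quantum states with few single-qubit measurements*, Nat. Phys. **21**, 1834 (2025).

[5] M. Gupta, W. He and R. O'Donnell, *Few single-qubit measurements suffice to certify any quantum state*, arXiv:2506.11355.

[6] A. Coladangelo, J. Li and J. Slote, *Robust quantum state certification and uncertainty principles for total influence*, arXiv:2607.27184.

[7] Y. Cao and G. Bai, *Sharp transitions of copy complexity in local certification of typical pure states*, arXiv:2611.34742.

[8] X.-D. Yu, J. Shang and O. Gühne, *Optimal verification of general bipartite pure states*, arXiv:1901.09856.

[9] D. H. Mahler *et al.*, *Adaptive quantum state tomography improves accuracy quadratically*, Phys. Rev. Lett. **111**, 183601 (2013).

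[10] F. J. Dyson, *The threefold way*, J. Math. Phys. **3**, 1199 (1962).

[11] Y. Peres and W. Schlag, *Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions*, Duke Math. J. **102**, 193 (2000).

[12] S. Bravyi and B. Terhal, *A no-go theorem for a two-dimensional self-correcting quantum memory based on stabilizer codes*, New J. Phys. **11**, 043029 (2009).

[13] S. Bravyi, *Lagrangian representation for fermionic linear optics*, Quantum Inf. Comput. **5**, 216 (2005).

[14] D. J. Thouless, *Stability conditions and nuclear rotations in the Hartree–Fock theory*, Nucl. Phys. **21**, 225 (1960).

[15] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

## Appendix A: Random targets and the contaminating state

Throughout the appendices, $d$ exceeds a sufficiently large absolute constant.

### 1. Spread states

For a set $S$ of modes, let $\Gamma_S$ be the corresponding $2|S|\times2|S|$ principal submatrix of $\Gamma$. Call a pure Gaussian state *spread* if

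$$
\|\Gamma_S\|\le22\,(|S|/d)^{1/3}\qquad\text{for all }S.
$$

Put $\theta=44^{-3}$. For a spread state, $|S|\le\theta d$ implies $\|\Gamma_S\|\le1/2$.

**Lemma 1.** *A random state of either class is spread with probability $1-o(1)$.*

*Proof.* This is a standard net argument [15]. A coordinate of a uniform unit vector in $\mathbb R^n$ exceeds $x$ in modulus with probability at most $2e^{-nx^2/2}$.

Fix real unit vectors $u,v\in\mathbb R^{2d}$. For $\beta=2$, the vector $\Gamma v$ is uniform on the unit sphere of $v^\perp$. For $\beta=1$, Eq. (3) gives $u^{\mathsf T}\Gamma v=u_1^{\mathsf T}Ov_2-v_1^{\mathsf T}Ou_2$, where $O$ is Haar distributed and the subscripts denote the two halves of a vector. In both cases $\Pr[|u^{\mathsf T}\Gamma v|>x]\le4e^{-dx^2/8}$.

For $|S|=j$, take a $1/4$-net of at most $9^{2j}$ unit vectors. The norm $\|\Gamma_S\|$ is at most twice the maximum of $|u^{\mathsf T}\Gamma_Sv|$ over the net. Hence

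$$
\Pr[\|\Gamma_S\|>x]\le4\cdot9^{4j}e^{-dx^2/32}.
$$

Set $x=22(j/d)^{1/3}$ and sum over the at most $(ed/j)^j$ sets of each size $j$. Since $\ln(9^4ez)\le13z^{1/3}$ for $z\ge1$, the total is at most $4d\,e^{-2d^{1/3}}$. ∎

**Lemma 2 (Cleaning).** *Let $\psi$ be spread and $|S|\le\theta d$. For every $\xi\in\mathbb C^{2d}$ there is a vector $\hat\xi$ vanishing on the modes of $S$ such that $c(\hat\xi)|\psi\rangle=c(\xi)|\psi\rangle$ and $\|\hat\xi\|\le5\|\xi\|$.*

*Proof.* Let $w=(\mathbb 1-i\Gamma_S)^{-1}\xi_S$, extended by zero, so that $\|w\|\le2\|\xi\|$. The vector $\lambda=(\mathbb 1-i\Gamma)w$ agrees with $\xi$ on $S$ and has norm at most $4\|\xi\|$. Since $(\mathbb 1+i\Gamma)(\mathbb 1-i\Gamma)=0$, Eq. (2) gives $c(\lambda)|\psi\rangle=0$. Take $\hat\xi=\xi-\lambda$. ∎

### 2. Polynomial coordinates

Fix $R\in G_\beta$. Let $|\psi_0\rangle=\Phi(R)|0\rangle$ and $b_j^\dagger=\Phi(R)a_j^\dagger\Phi(R)^\dagger$, where $a_j^\dagger=(c_j-ic_{d+j})/2$. For each of the $m=\binom d2$ pairs $e=\{i<j\}$, put $B_e=b_i^\dagger b_j^\dagger$. These operators commute, square to zero and have norm one. Each has the form $\frac12c(\xi)c(\xi')$ with unit vectors $\xi,\xi'$.

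For $A$ in $Q=\{A\in\mathbb F_\beta^m:\ |A_e|\le d^{-3}\text{ for all }e\}$, define

$$
|\chi\rangle=\exp\Big(\sum_eA_eB_e\Big)|\psi_0\rangle=\prod_e(\mathbb 1+A_eB_e)|\psi_0\rangle,
\qquad|\psi\rangle=\frac{|\chi\rangle}{\|\chi\|}.
$$

The vector $\exp(\sum_{i<j}A_{ij}a_i^\dagger a_j^\dagger)|0\rangle$ is proportional to an even Gaussian state [13, 14], and it is real when $A$ is real. It therefore lies in the $G_\beta$-orbit of the vacuum. By invariance of Haar measure, *if $R$ is Haar distributed and $A$ is independent and uniform in $Q$, then $\psi$ is a random state of class $\beta$.*

The contaminating state is a mixture of pair excitations:

$$
\sigma=\frac1{\mathcal N}\sum_eB_e|\chi\rangle\langle\chi|B_e^\dagger,\qquad\mathcal N=\sum_e\|B_e\chi\|^2 .
$$

We have $\|\chi-\psi_0\|\le(1+d^{-3})^m-1\le1/d$. It follows that $\|\chi\|=1+O(1/d)$ and $\mathcal N=m(1+O(1/d))$. Since $\langle\psi_0|B_e=0$, we also get $\langle\psi|\sigma|\psi\rangle=O(d^{-2})\le1/2$.

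For $y$ in a product basis $U$, let $F_y(A)=\langle y|\chi\rangle$. This is a polynomial in $A$ of degree at most $d$. Its gradient $g_y\in\mathbb C^m$ has entries $\langle y|B_e|\chi\rangle$. Thus

$$
\pi(y)=\frac{|F_y|^2}{\|\chi\|^2},\qquad\mu(y)=\frac{\|g_y\|^2}{\mathcal N}.
\tag{A1}
$$

Our aim is to bound the $\mu$-weight of the set of small amplitudes,

$$
\mathcal D_t=\{y\in U:\ g_y\ne0,\ |F_y|\le t\|g_y\|\}.
$$

**Lemma 3.** *(a) The numbers $w_y=\max_{A\in Q}\|g_y(A)\|$ satisfy $\sum_yw_y^2\le2\min_{A\in Q}\mathcal N$.*

*(b) For unit vectors $\ell,\ell'$ there is $(\tau_0,\tau)\in\mathbb C\oplus\mathbb C^m$, of norm at most $4$, such that for all $y$*

$$
\langle y|c(\ell)c(\ell')|\chi\rangle=\tau_0F_y+\tau^{\mathsf T}g_y .
$$

*Proof.* (a) Expand the product defining $\chi$ and apply the triangle inequality in $\ell^2(U)$. For each $e$ this gives

$$
\Big(\sum_y\max_{A\in Q}|\langle y|B_e|\chi\rangle|^2\Big)^{1/2}\le(1+d^{-3})^m\le1+1/d .
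$$

Square and sum over $e$.

(b) Regard $A$ as an antisymmetric matrix, whose norm is at most $d^{-2}$. The operators $\tilde b_i=b_i-\sum_jA_{ij}b_j^\dagger$ annihilate $\chi$ and satisfy $\{\tilde b_i,b_j^\dagger\}=\delta_{ij}$. In terms of $b^\dagger$ and $b$, the coefficients of $c(\ell)$ have squared norm $2$. Hence $c(\ell)=\sum_i(u_ib_i^\dagger+v_i\tilde b_i)$ with $\|u\|^2+\|v\|^2\le4$, and likewise for $\ell'$. Then

$$
c(\ell)c(\ell')|\chi\rangle=(v^{\mathsf T}u')|\chi\rangle+\sum_{i<j}(u_iu_j'-u_ju_i')B_{ij}|\chi\rangle .
$$

These coefficients have squared norm at most $(\|u\|^2+\|v\|^2)\|u'\|^2\le16$. ∎

## Appendix B: Local annihilators of product vectors

In Appendices B and C we fix $R$ and $A$ such that $\psi$ is spread, and we fix an arbitrary product basis $U$. We identify $y\in U$ with its outcome string.

Split the modes into consecutive *blocks* of length $L=\lceil24/\theta\rceil$, leaving fewer than $L$ modes over. For a block $I$ and $a\in\{0,1\}^L$, let $\mathcal K_{I,a}$ be the space of vectors $\ell$ supported on $I$ such that $\langle y|c(\ell)=0$ whenever $y_I=a$.

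**Lemma 4.** *Each block $I$ has a set of at most six exceptional modes with the following property. Every $\xi$ supported on the other modes of $I$ can be written as*

$$
\xi=2^{-L}\sum_a\ell_a,\qquad\ell_a\in\mathcal K_{I,a},\quad\|\ell_a\|\le4\|\xi\| .
$$

*Proof.* The Jordan–Wigner string to the left of $I$ is a common unitary factor. We may therefore work on $L$ qubits, with Majorana operators $c_j=Z_{<j}X_j$ and $c_j'=Z_{<j}Y_j$. Let $\Pi_a$ be the orthogonal projector onto $\mathcal K_{I,a}$, and let $\bar\Pi=2^{-L}\sum_a\Pi_a$. We establish three properties of $\bar\Pi$.

First, $\mathrm{Tr}\,\bar\Pi\ge L-1$. Suppose no factor of a product vector $y$ is an eigenvector of $Z$. Then $\langle y|c_j$ and $\langle y|c_j'$ lie in the span of $\langle y|Z_{<j}$ and $\langle y|Z_{\le j}$. So the map $\ell\mapsto\langle y|c(\ell)$ has rank at most $L+1$. By continuity this rank bound holds for every product vector. Each $\mathcal K_{I,a}$ thus has dimension at least $L-1$.

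Second, $\bar\Pi\le\frac12\mathbb 1$. Let $\Gamma^{(a)}$ be the covariance matrix of the basis vector $a$. By Eq. (2), the positive semidefinite matrix $(\mathbb 1+i\Gamma^{(a)})/2$ acts as the identity on $\mathcal K_{I,a}$, so it dominates $\Pi_a$. The matrices $\Gamma^{(a)}$ average to the covariance matrix of the maximally mixed state, which is zero.

Third, $\bar\Pi$ has a direct-sum structure. Rotations about the $Z$ axes act orthogonally within each mode, so we may assume that all basis vectors are real. They are then obtained from one another, up to phases, by the operators $Y_S=\prod_{j\in S}Y_j$. Conjugation by $Y_S$ multiplies $c_j$ by $(-1)^{|S\cap[1,j]|}$ and $c_j'$ by $(-1)^{|S\cap[1,j-1]|}$. Averaging over $S$ shows that $\bar\Pi$ is a direct sum over the classes

$$
\{c_1'\},\ \{c_1,c_2'\},\ \dots,\ \{c_{L-1},c_L'\},\ \{c_L\}.
$$

The positive semidefinite matrix $\frac12\mathbb 1-\bar\Pi$ has trace at most one. Its trace therefore exceeds $1/4$ on at most three classes. Declare the modes meeting these classes exceptional. On the span of the remaining classes we have $\bar\Pi\ge\frac14\mathbb 1$. Taking the inverse on that span, set $\ell_a=\Pi_a\bar\Pi^{-1}\xi$. ∎

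For $T\subseteq U$ with $\mu(T)>0$, call a block $I$ *balanced for $T$* if $\mu(y_I=a\mid T)\ge2^{-L-1}$ for every $a$.

**Lemma 5.** *There is an absolute constant $\alpha_0\in(0,1)$ such that, if $\mu(T)\ge e^{-\alpha_0d}$, the blocks that are not balanced for $T$ cover at most $\theta d/2$ modes.*

*Proof.* We first bound the marginals of $\mu$. Let $S$ be a union of $\nu$ disjoint intervals, with $|S|\le\theta d$. We claim that for every $a\in\{0,1\}^S$,

$$
\mu(y_S=a)\le1000\cdot2^{\nu-|S|}(1+\|\Gamma_S\|)^{|S|}.
\tag{B1}
$$

The projector onto $y_S=a$ is a product of projectors $P_J$, one for each interval $J$. It is dominated by

$$
\tilde P=\prod_J(P_J+Z_JP_JZ_J),\qquad Z_J=\prod_{j\in J}Z_j .
$$

Each factor commutes with $Z_J$, so it is an even polynomial in the Majorana operators of $J$. The normalized trace of $\tilde P$ is $2^{\nu-|S|}$.

Bring $\Gamma_S$ to normal form by an orthogonal change of these Majorana operators. By Wick's theorem, the restriction of $\psi$ to the algebra they generate has density $\prod_{j=1}^{|S|}(1+i\lambda_j\tilde c_j\tilde c_j')$ with respect to the normalized trace, where $|\lambda_j|\le\|\Gamma_S\|$. Consequently

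$$
\langle\psi|\tilde P|\psi\rangle\le2^{\nu-|S|}(1+\|\Gamma_S\|)^{|S|}.
$$

Now write $B_e=\frac12c(\xi)c(\xi')$ and clean both vectors off $S$ by Lemma 2. This gives

$$
B_e|\psi\rangle=\Big[\xi^{\mathsf T}\hat\xi'-\tfrac12c(\hat\xi')c(\hat\xi)\Big]|\psi\rangle .
$$

The operator in brackets has norm at most $30$ and commutes with $\tilde P$. Hence $\mathrm{Tr}(\sigma\tilde P)\le900\,(m\|\chi\|^2/\mathcal N)\langle\psi|\tilde P|\psi\rangle$, which proves (B1).

Next fix the constants. Put $\kappa=\theta\,4^{-L-1}/(8L)$. Choose a multiple $L'$ of $L$ with $L'\ge1/\kappa$, and choose $\theta'\in(0,\theta]$ with $22\,\theta'^{1/3}\le\kappa$. Set $\alpha_0=\kappa\theta'/2$.

Suppose the unbalanced blocks cover more than $\theta d/2$ modes. Group consecutive blocks into intervals of length $L'$. Let $S$ be the union of the $\nu=\lfloor\theta'd/L'\rfloor$ intervals that contain the most unbalanced blocks. Then $\theta'd/2\le|S|\le\theta'd$, and unbalanced blocks cover at least a fraction $\theta/4$ of $S$.

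Let $D_S$ be the relative entropy of the law of $y_S$ under $\mu(\cdot\mid T)$ with respect to the uniform law. By (B1),

$$
D_S\le\alpha_0d+7+\nu+\|\Gamma_S\|\,|S|\le\alpha_0d+7+2\kappa|S| .
$$

Relative entropy with respect to a product measure is superadditive over blocks. By Pinsker's inequality, each unbalanced block contributes at least $2\cdot4^{-L-1}$. So

$$
D_S\ge\frac{\theta|S|}{4L}\cdot2\cdot4^{-L-1}=4\kappa|S| .
$$

Together these give $2\alpha_0d\le2\kappa|S|\le\alpha_0d+7$, which is false for large $d$. ∎

Write $T[\ell]=\{y\in T:\langle y|c(\ell)=0\}$. The next lemma supplies operators that each annihilate a constant fraction of $T$, and that together control every one-particle excitation of the target.

**Lemma 6.** *Let $\mu(T)\ge e^{-\alpha_0d}$, and let $I_0$ be any block. There is a set $\mathcal L$ of at most $2^{L+1}d$ unit vectors, each supported on a single block other than $I_0$, such that:*

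*(a) $\mu(T[\ell])\ge2^{-L-1}\mu(T)$ for every $\ell\in\mathcal L$;*

*(b) for every vector $\phi\in(\mathbb C^2)^{\otimes d}$ and every unit vector $\xi$,*

$$
|\langle\phi|c(\xi)|\chi\rangle|\le30\sqrt d\,\max_{\ell\in\mathcal L}|\langle\phi|c(\ell)|\chi\rangle| .
$$

*Proof.* Let $\mathcal L$ be the union of orthonormal bases of the spaces $\mathcal K_{I,a}$, over all $a$ and all balanced blocks $I\ne I_0$. The size bound is immediate, and (a) follows from balance.

Let $S$ consist of the unbalanced blocks, all exceptional modes, the block $I_0$ and the leftover modes. Then $|S|\le\theta d/2+6d/L+2L\le\theta d$. Clean $\xi$ off $S$ and apply Lemma 4 to each block component $\hat\xi_I$. This expresses $\hat\xi$ as a linear combination of $\mathcal L$ whose coefficients have absolute sum at most

$$
\sum_I4\sqrt{2L}\,\|\hat\xi_I\|\le4\sqrt{2d}\,\|\hat\xi\|\le30\sqrt d .
$$

Since $c(\hat\xi)|\chi\rangle=c(\xi)|\chi\rangle$, (b) follows. ∎

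## Appendix C: Gradients of small amplitudes

Put $K=2\lfloor\alpha_0d/(20L)\rfloor$ and $n=K^2/2$. Then $n\le m$ and $n=\Theta(d^2)$.

**Lemma 7.** *For every subspace $\mathcal F\subseteq\mathbb C^m$ of dimension less than $n$, the set*

$$
\mathcal B=\{y\in\mathcal D_{d^{-2}}:\ \mathrm{dist}(g_y,\mathcal F)\le d^{-9}\|g_y\|\}
$$

*satisfies $\mu(\mathcal B)<e^{-\alpha_0d/2}$.*

*Proof.* Suppose not. For $y\in\mathcal B$ write

$$
E_y(\xi,\xi')=\frac{\langle y|c(\xi)c(\xi')|\chi\rangle}{\|g_y\|}.
$$

We construct a triangular $K^2\times K^2$ matrix of such numbers by two nested recursions.

*Outer recursion.* Start with $T_1=\mathcal B$. For $i=1,\dots,K$, apply Lemma 6 to $T_i$, with any $I_0$, to obtain a set $\mathcal L$.

For each $y\in T_i$, some entry of $g_y$ has modulus at least $\|g_y\|/d$. Hence $|E_y(\xi,\xi')|\ge2/d$ for some unit vectors $\xi,\xi'$. Lemma 6(b), with $\langle\phi|=\langle y|c(\xi)$, gives an $\ell\in\mathcal L$ with $|E_y(\xi,\ell)|\ge1/(15d^{3/2})$. Exchanging the two operators changes this modulus by at most $2|F_y|/\|g_y\|\le2d^{-2}$. Therefore

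$$
\max_{\|\xi\|=1}|E_y(\ell,\xi)|\ge\frac1{30d^{3/2}}.
\tag{C1}
$$

By the pigeonhole principle, a single $\ell_i\in\mathcal L$ satisfies (C1) on a subset $T_{i,1}\subseteq T_i$ of measure at least $\mu(T_i)/(2^{L+1}d)$. Set $T_{i+1}=T_i[\ell_i]$.

*Inner recursion.* Fix $i$. For $j=1,\dots,K$, choose any $y_{ij}\in T_{i,j}$. Apply Lemma 6 to $T_{i,j}$, taking $I_0$ to be the block of $\ell_i$. By (C1) and part (b), with $\langle\phi|=\langle y_{ij}|c(\ell_i)$, the resulting set contains a vector $\ell_{ij}$ with

$$
|E_{y_{ij}}(\ell_i,\ell_{ij})|\ge\frac1{900d^2}.
\tag{C2}
$$

Set $T_{i,j+1}=T_{i,j}[\ell_{ij}]$.

By part (a), every set to which Lemma 6 was applied has measure at least

$$
e^{-\alpha_0d/2}\,2^{-2K(L+1)}/d\ge e^{-\alpha_0d}.
$$

All the applications are therefore valid.

*The determinant.* Order the $K^2=2n$ index pairs lexicographically, and define

$$
H_{(i',j'),(i,j)}=E_{y_{i'j'}}(\ell_i,\ell_{ij}).
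$$

If $i'>i$, this entry vanishes because $\langle y_{i'j'}|c(\ell_i)=0$. If $i'=i$ and $j'>j$, it vanishes because $\langle y_{ij'}|c(\ell_{ij})=0$, and $c(\ell_i)$ anticommutes with $c(\ell_{ij})$ as their blocks differ. Thus $H$ is triangular, and (C2) gives

$$
|\det H|\ge(900^{-2}d^{-4})^n .
$$

On the other hand, Lemma 3(b) writes each entry as $(\tau_0F_y+\tau^{\mathsf T}g_y)/\|g_y\|$. Here $y$ depends only on the row, and $(\tau_0,\tau)$ depends only on the column and has norm at most $4$. So every entry has modulus at most $6$. Replacing each $g_y$ in the numerator by its projection onto $\mathcal F$ changes each entry by at most $4d^{-9}$. It also produces a matrix of rank at most $1+\dim\mathcal F\le n$.

Since $2n\le d^2$, the largest $n$ singular values of $H$ are at most $6d^2$, and the other $n$ are at most $4d^{-7}$. Hence $|\det H|\le(24d^{-5})^n$. This contradicts the lower bound for large $d$. ∎

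## Appendix D: Proof of Proposition 1

We first show that many amplitudes with independent gradients are unlikely to be small together.

**Lemma 8.** *Let $f_1,\dots,f_n$ be complex polynomials of degree at most $d$ in $m$ variables. Let $V$ be the square root of the Hermitian Gram determinant of their gradients. For $A$ uniform in $Q$ and any $x_1,\dots,x_n\ge0$,*

$$
\mathbb E\big[V^\beta\,\mathbf 1\{|f_i|\le x_i\text{ for all }i\}\big]\le(2md)^n\prod_i(d^3x_i)^\beta .
$$

*Proof.* By the Cauchy–Binet formula, $V^\beta\le\sum_\Delta|\Delta|^\beta$, where $\Delta$ runs over the at most $m^n$ maximal minors of the Jacobian matrix. Fix one minor, and condition on the $m-n$ variables outside its columns.

The area formula says that the integral of the absolute Jacobian determinant of a smooth map equals the volume of its image, counted with multiplicity. We apply it on the set where that determinant is nonzero. By Bézout's theorem, $n$ polynomial equations of degree at most $d$ in $n$ variables have at most $d^n$ nondegenerate solutions. The multiplicity is therefore at most $d^n$.

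For $\beta=2$, the real Jacobian determinant of $(f_1,\dots,f_n)$ is $|\Delta|^2$. The relevant image lies in a product of discs of radii $x_i$, and the domain is a product of discs of radius $d^{-3}$. This minor thus contributes at most $d^n\prod_i(d^3x_i)^2$.

For $\beta=1$, expand each row into its real and imaginary parts. This bounds $|\Delta|$ by a sum of $2^n$ absolute Jacobian determinants of real polynomial maps. The $i$th component of each map is $\mathrm{Re}\,f_i$ or $\mathrm{Im}\,f_i$, so it lies in $[-x_i,x_i]$ on the event considered. Each map contributes at most $d^n\prod_i d^3x_i$.

Summing over the minors proves the lemma. ∎

**Lemma 9.** *Fix $R$, a product basis $U$ and $t\ge e^{-\alpha_0d/4}$. For $A$ uniform in $Q$,*

$$
\Pr\big[\psi\text{ is spread and }\mu(\mathcal D_t)>d^{28}t^\beta\big]\le e^{-n}.
$$

*Proof.* Call this event $\mathcal E$. It is empty if $t>d^{-2}$, so assume $t\le d^{-2}$. On $\mathcal E$ we have $\mu(\mathcal D_t)\ge2e^{-\alpha_0d/2}$.

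Call a tuple $(y_1,\dots,y_n)\in\mathcal D_t^n$ *admissible* if each $g_{y_i}$ is at distance more than $d^{-9}\|g_{y_i}\|$ from the span of its predecessors. On $\mathcal E$, Lemma 7 shows that each successive requirement excludes at most half the weight of $\mathcal D_t$. Hence

$$
\Big(\frac{d^{28}t^\beta}2\Big)^n\mathbf 1_{\mathcal E}\le\sum_{\text{admissible}}\ \prod_i\mu(y_i).
$$

For an admissible tuple, the polynomials $F_{y_1},\dots,F_{y_n}$ satisfy $V\ge d^{-9n}\prod_i\|g_{y_i}\|$ and $|F_{y_i}|\le t\,w_{y_i}$. Put $\mathcal N_0=\min_{A\in Q}\mathcal N$. By (A1),

$$
\prod_i\mu(y_i)\le\mathcal N_0^{-n}\,d^{9\beta n}\Big(\prod_iw_{y_i}^{2-\beta}\Big)V^\beta\,\mathbf 1\{|F_{y_i}|\le t\,w_{y_i}\text{ for all }i\}.
$$

The numbers $w_y$ and $\mathcal N_0$ do not depend on $A$. Sum the right side over all tuples in $U^n$ and take expectations. Lemma 8 and Lemma 3(a) give

$$
\Big(\frac{d^{28}t^\beta}2\Big)^n\Pr[\mathcal E]
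\le\Big(2md\cdot d^{12\beta}t^\beta\,\frac{\sum_yw_y^2}{\mathcal N_0}\Big)^n
\le(2d^{27}t^\beta)^n .
$$

Thus $\Pr[\mathcal E]\le(4/d)^n\le e^{-n}$. ∎

*Proof of Proposition 1.* Choose a constant $\alpha\in(0,\alpha_0/4]$ such that $n\ge9\alpha d^2$ for large $d$. Put $s_0=e^{-2\alpha d}$.

Take a net of spacing $s_0^2/d$ on the Bloch sphere of each qubit. The resulting family of product bases has size $e^{8\alpha d^2+O(d\ln d)}$. Apply Lemma 9 to each basis in the family and to each of the $O(d)$ values $t=2^j\sqrt{s_0}\le2$, $j\ge0$. By a union bound and Lemma 1, with probability $1-o(1)$ over $R$ and $A$, the inequality $\mu(\mathcal D_t)\le d^{28}t^\beta$ holds for all these choices. Fix such $R$ and $A$, and take $\sigma$ as in Appendix A.

Let $U$ belong to the family. Since $\mathcal N\ge\|\chi\|^2$, Eq. (A1) gives $\pi(y)/\mu(y)\ge|F_y|^2/\|g_y\|^2$ whenever $\mu(y)>0$. Therefore

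$$
\mu\{y:\pi(y)\le x\mu(y)\}\le4d^{28}x^{\beta/2}\qquad(s_0\le x\le1).
$$

We also have the identity

$$
W_s(U)=\int_0^\infty\frac{s}{(s+x)^2}\,\mu\{y:\pi(y)\le x\mu(y)\}\,dx .
$$

For $s_0\le s\le1$, split the integral at $x=s$ and $x=1$. Using $\ln(1/s)\le d$, we obtain

$$
W_s(U)\le2d^{28}s^{\beta/2}+4d^{28}s\int_s^1x^{\beta/2-2}\,dx+s\le5d^{29}s^{\beta/2}.
$$

It remains to pass to an arbitrary product basis. Such a basis differs from one in the family by a unitary within $O(s_0^2)$ of the identity. The distributions $\pi$ and $\mu$ therefore change by $O(s_0^2)$ in $\ell^1$ norm. On the nonnegative quadrant, both partial derivatives of $(u,v)\mapsto sv^2/(u+sv)$ have modulus at most $1/s$. For $s\ge s_0$, the quantity $W_s$ thus changes by $O(s_0)$. Hence $W_s(U)\le d^{30}s^{\beta/2}$ for every product basis and every $s\in[s_0,1]$.

Finally, $W_s$ is nondecreasing in $s$. For $s<s_0$ this gives $W_s(U)\le d^{30}s_0^{\beta/2}\le d^{30}e^{-\alpha d}$. ∎
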